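# Sharp Limits of Weighted Likelihood Ratio Confidence Sets in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio confidence sets remain valid for every sequence of predictors and every sequence of weights in $[0,1]$. We determine how much an optimistic linear bandit algorithm can gain from this freedom. When the action sets change over time, the best worst-case regret over all weights and predictors has order $d\sqrt T\log T/\sqrt{\log(d\log T)}$. Weighting therefore beats the classical rate $d\sqrt T\log T$, but in fixed dimension it cannot reach the minimax rate. When the action set is fixed, an explicit weighting gives regret $O(d\sqrt T)$ at any fixed confidence level, on every compact action set and with no logarithmic factor. Without weights, the best rates in the two settings are $d\sqrt T\log T$ and $d\sqrt{T\log T}$. The lower bounds hold for arbitrary predictive densities. Hence a weighted plug-in estimator outperforms every unweighted mixture in both settings.

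## 1 Introduction

Optimistic bandit algorithms act on the most favorable parameter that the data have not yet ruled out. Their regret depends on how quickly a confidence set can shrink while staying valid under adaptive sampling. Emmenegger, Mutný and Krause (2023) proposed building such sets from a *weighted* sequential likelihood ratio (LR),

$$
R_t(\theta)=\prod_{s=1}^t\left(\frac{q_s(y_s)}{p_\theta(y_s\mid x_s)}\right)^{w_s},\qquad \mathcal C_t=\{\theta\in\Theta: R_t(\theta)\le 1/\alpha\}.\tag{1}
$$

The density $q_s$ and the weight $w_s\in[0,1]$ are chosen before $y_s$ is observed. They use a plug-in density $q_s=p_{\hat\theta_s}(\cdot\mid x_s)$. Later work uses mixtures with $w_s\equiv1$ (Kirschner et al., 2025). All of these choices give time-uniform coverage $1-\alpha$.

The weights were introduced to limit the effect of early estimation bias, and they help in experiments. The regret analysis of Emmenegger et al., however, gains nothing from them. Their Section 4.1 leaves open whether weighting can improve their bound, perhaps far enough to match the OFUL algorithm of Abbasi-Yadkori et al. (2011). We find the best regret that *any* choice of weights and predictors in (1) can deliver.

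| | Fixed action set | Changing action sets |
|---|---|---|
| Unit weights, or weights bounded below by a constant | $d\sqrt{T\log T}$ | $d\sqrt T\log T$ |
| Arbitrary weights in $[0,1]$ | $d\sqrt T$ | $d\sqrt T\log T\big/\sqrt{\log(d\log T)}$ |

*Table 1: The worst-case $0.95$-quantile of regret, minimized over predictors, weights and levels $\alpha\le1/20$. Every entry is tight up to constants, for unit noise, $\|\theta_\star\|\le1$, $d\ge3$ and large $T\ge d^4$.*

**Contributions.** **Firstly**, we prove a lower bound for all data-dependent weights and all predictive densities, using at most two actions per round (Theorem 1). **Secondly**, we match it with an explicit weighting, which improves on the rate of OFUL (Theorem 2). **Thirdly**, for a fixed action set, which is the setting of Emmenegger et al., we give weights that attain the minimax rate $d\sqrt T$ (Theorem 3). To our knowledge, this is the first such bound for a UCB algorithm on general action sets. **Finally**, we show that no choice of predictor attains this rate without weights (Theorem 4).

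## 2 The Weighted Likelihood Method

### 2.1 The Class of Policies

In round $t$ the learner is shown a compact set $\mathcal X_t$ in the unit ball of $\mathbb R^d$. It picks $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta_\star\rangle+\eta_t$. The $\eta_t$ are independent $\mathcal N(0,1)$ variables and $\|\theta_\star\|\le B$. Other noise levels follow by rescaling. The pseudo-regret is

$$
\mathfrak R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta_\star\rangle .
$$

In (1), $p_\theta(\cdot\mid x)$ is the density of $\mathcal N(\langle x,\theta\rangle,1)$, and $\Theta$ is the ball of radius $2B$. The factor two keeps $\theta_\star$ away from the boundary. Factors with $w_s=0$ equal one. We write

$$
\ell=\log(1/\alpha),\qquad \Gamma=d\log T .
$$

An **LR-UCB policy** plays

$$
x_t\in\arg\max_{x\in\mathcal X_t}\ \max_{\theta\in\mathcal C_{t-1}}\langle x,\theta\rangle ,\tag{2}
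$$

with any rule for ties and empty sets. The pair $(q_t,w_t)$ may be any measurable function of $(d,T,B,\alpha)$, a random seed, and everything seen before $y_t$. In particular, $q_t$ need not be Gaussian or a mixture over the model.

### 2.2 Reweighting: Two Rules

Our upper bounds use only a plug-in predictor, namely the ridge estimator for the weighted losses.

> **Algorithm 1: Weighted LR-UCB**
>
> Set $\lambda=\ell/B^2$, $W_0=\lambda I$ and $\beta_0=\ell$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ according to (2), and let $v_t=\|x_t\|^2_{W_{t-1}^{-1}}$.
> 2. Let $\hat\theta_t=W_{t-1}^{-1}\sum_{s<t}w_sy_sx_s$ and $q_t=p_{\hat\theta_t}(\cdot\mid x_t)$.
> 3. Choose $w_t$, observe $y_t$, and form $\mathcal C_t$ by (1).
> 4. Set $W_t=W_{t-1}+w_tx_tx_t^\top$ and $\beta_t=\beta_{t-1}+w_t^2v_t$.

For changing action sets we use

$$
w_t=\min\Big\{\frac{\beta_{t-1}}f,\ \frac1{v_t}\Big\},\qquad f=\frac{2\gamma}{\log(1+\gamma/\ell)},\qquad \gamma=d\log_2\Big(1+\frac{TB^2}{d\ell}\Big).\tag{3}
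$$

For a fixed action set we use

$$
w_t=\min\Big\{\bar w,\ \bar w\Big(\frac{\bar v}{v_t}\Big)^{1/4},\ \frac1{v_t}\Big\},\qquad \bar w=\frac{\ell}{200d+2\ell},\qquad \bar v=\frac d{\bar wT}.\tag{4}
$$

In both rules $1/0=\infty$.

**Intuition.** An observation adds curvature $w_tx_tx_t^\top$ to $\log R_t$. It also adds about $w_t$ times the squared prediction error to the squared radius of the set. This addition is permanent, so old errors become negligible only if later weights are larger. Rule (3) raises the weights at the pace at which the radius grows. Rule (4) gives uncertain actions so little weight that their errors form a geometric series. The cap $1/v_t$ plays the role of the original bias weighting.

## 3 Theory: Changing Action Sets

### 3.1 A Lower Bound for All Weights and Predictors

**Theorem 1.** *There are absolute constants $c,T_0>0$ with the following property. Let $B=1$, $d\ge2$, $T\ge\max\{d^4,T_0\}$, $\alpha\le1/20$ and $w_0\in[0,1]$. For every LR-UCB policy with weights in $[w_0,1]$, there are a parameter $\theta_\star$ and a deterministic sequence of action sets, each with at most two elements, such that with probability at least $1/2$,*

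$$
\mathfrak R_T\ge c\,\Gamma\sqrt{\frac T\Lambda},\qquad \Lambda=\log\Big(2+\frac{\Gamma}{\ell+w_0\Gamma}\Big).
$$

*The same holds if $\mathcal C_{t-1}$ in (2) is replaced by any set containing $\{\theta\in\bigcap_{s<t}\mathcal C_s:\|\theta\|\le1\}$.*

The proof is in Appendix C. For $w_0=0$ the bound is at least of order $d\sqrt T\log T/\sqrt{\log(d\log T)}$. Li et al. (2021) achieve $O(d\sqrt{T\log T}\log\log T)$ on deterministic action sequences by a different method. So in fixed dimension no LR-UCB policy is minimax optimal.

For constant $w_0>0$ the bound is of order $d\sqrt T\log T$. This covers the bias weighting of Emmenegger et al., whose weights are at least $1/10$ in this setting. It also shows that the classical bound for OFUL is tight for every regularization parameter. Indeed, the OFUL ellipsoid contains the part of a Gaussian-mixture LR set that lies in the unit ball (Kirschner et al., 2025).

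### 3.2 A Matching Weighting

**Theorem 2.** *For all $d,T,B,\alpha$ and any sequence of action sets, Algorithm 1 with rule (3) satisfies, with probability at least $1-2\alpha$,*

$$
\mathfrak R_T\le 19\,\gamma\sqrt{\frac{T}{\log(1+\gamma/\ell)}}+2B\gamma .
$$

The proof is in Appendix B.1. The bound matches Theorem 1 with $w_0=0$ whenever $\ell\le\Gamma$.

Since $\log(1+z)\ge z/(1+z)$, the leading term is at most $19\sqrt{T\gamma(\gamma+\ell)}$, which is the order of the OFUL bound. Theorem 6 of Emmenegger et al. has an extra term of order $B\gamma\sqrt T$, and the weights replace it by $B\gamma$. As $\gamma/\ell$ grows, Theorem 2 improves on OFUL by an unbounded factor. If $B$ and $\alpha$ are constant and $T$ is polynomial in $d$, it gives $O(d\sqrt{T\log T})$, the order of the minimax lower bound of Li et al. (2019).

## 4 Theory: Fixed Action Sets

### 4.1 Optimism without Logarithms

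**Theorem 3.** *There is an absolute constant $C$ such that, for all $d,T,B,\alpha$ and every fixed action set $\mathcal X_t\equiv\mathcal X$, Algorithm 1 with rule (4) satisfies, with probability at least $1-2\alpha$,*

$$
\mathfrak R_T\le C\Big(\sqrt{d\,(d+\log(1/\alpha))\,T}+Bd\Big).
$$

The proof is in Appendix B.2. The classical analysis loses one factor $\sqrt{\log T}$ in the radius and another in the elliptical potential lemma. We remove both in one induction.

While the radius stays bounded, $\mathcal C_t$ contains an ellipsoid around $\theta_\star$ of comparable size. An action that is played later was then not much more uncertain earlier than the widths of the two rounds allow, because otherwise (2) would already have selected it. This bounds the elliptical potential by $O(d)$ at each scale of $v_t$. Rule (4) makes the contributions of the scales summable, which in turn keeps the radius bounded.

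### 4.2 Weights Are Necessary

Index the coordinates by $0,\dots,d-1$, and let $\mathbb S$ be the unit sphere of the hyperplane $e_0^\perp$.

**Theorem 4.** *For every $w_0\in(0,1]$ there are $c,T_0>0$, depending only on $w_0$, with the following property. Let $B=1$, $d\ge3$, $T\ge\max\{d^4,T_0\}$, $\alpha\le1/20$ and*

$$
\mathcal X=\{\phi/3:\phi\in\mathbb S\}\cup\{e_0,-e_0\}.
$$

*For every LR-UCB policy with weights in $[w_0,1]$ there is $\theta_\star\in\mathbb S$ such that $\mathfrak R_T\ge c\,d\sqrt{T\log T}$ with probability at least $1/2$.*

The proof is in Appendix D. Dividing all weights and $\ell$ by the same number does not change $\mathcal C_t$. So a constant power of the likelihood does not avoid these lower bounds, however small the power is. For unit weights the bounds are attained.

**Proposition 1.** *Run Algorithm 1 with $w_t\equiv1$ and $\ell\ge\max\{B^2,d\log_2(1+T)\}$. With probability at least $1-2\sqrt\alpha$, we have $\mathfrak R_T\le19\ell\sqrt T$ for changing action sets and $\mathfrak R_T\le C\sqrt{d\ell T}$ for a fixed action set.*

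These results give every bound in Table 1 except the lower bound $d\sqrt T$, which holds for all policies. Theorem 24.2 of Lattimore and Szepesvári (2020) gives, for $d\le 2T$ and the unit ball as action set, a parameter with $\|\theta_\star\|^2=d^2/(48T)$ and expected regret at least $d\sqrt T/(16\sqrt3)$. On that instance the regret never exceeds eight times this value. It is therefore at least half of this value with probability at least $1/15$.

## 5 Related Work and Conclusion

**Related Work.** Sequential LR sets go back to Robbins and Siegmund (1972), and powered likelihoods appear in Wasserman et al. (2020). Flynn et al. (2023), Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025) obtain smaller sets through mixtures and online prediction. Our lower bounds limit what any improvement of the predictor in (1) can achieve.

On general fixed action sets, expected regret $O(d\sqrt T)$ was recently obtained by phased elimination (Wang, 2026) and by randomized sampling with stages or restarts (Gopalan, 2027). Both freeze the dependence of the design on the rewards within a phase. For optimistic algorithms, the best bounds we know are $O(d\sqrt T\log T)$ in general and $O(d\sqrt{T\log T})$, up to iterated logarithms, on smooth and strongly convex sets (Ben Yahmed et al., 2026). Proposition 1 gives the latter rate without curvature, and Theorem 3 goes below it. Gopalan and Ben Yahmed et al. also avoid the logarithm of the elliptical potential lemma in their settings.

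Several of our ingredients have precedents:

- Weights that decrease with uncertainty were used against corruption by He et al. (2022). Growing weights were used against drift by Russac et al. (2019).
- Rule (4) is analogous to the varying confidence levels of Audibert and Bubeck (2009) and Li et al. (2019).
- The trace potential behind the term $Bd$ follows Carpentier et al. (2020). Zhu et al. (2026) obtain an additive term of this kind for Bayesian regret.
- Geometrically growing covariates underlie the lower bound of Li et al. (2019). Lattimore (2023) shows, in continuous time, that unweighted self-normalized bounds cannot be improved in general.
- The half-power argument in Lemma 3 is standard (see Zhang, 2006). The first step of Appendix D adapts redundancy lower bounds (Rissanen, 1984; Merhav and Feder, 1995).

**Conclusion.** We determined the best worst-case regret of LR-UCB, with and without weights, for fixed and for changing action sets. Our upper bounds hold with high probability and use the horizon. The constants are large and not optimized, so the results concern rates rather than practical tuning.

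## A Technical Lemmas

Let $\mathbb E_s$ denote expectation given $\theta_\star$ and everything that precedes $y_s$. We use Ville's inequality throughout: a nonnegative supermartingale that starts at $1$ ever reaches $1/p$ with probability at most $p$.

For Algorithm 1, write $u_t=w_tv_t$, so that $\beta_t=\ell+\sum_{s\le t}w_su_s$. If $w_s,u_s\le1$ for all $s\le t\le T$, then $u_s\le\log_2(1+u_s)$ and the AM–GM inequality give

$$
\sum_{s\le t}u_s\le\log_2\frac{\det W_t}{\det W_0}\le d\log_2\Big(1+\frac T{d\lambda}\Big)=\gamma .\tag{5}
$$

### A.1 Geometry of the Sets

**Lemma 1.** *Run Algorithm 1 with weights in $[0,1]$ such that $u_t\le1$. There is an event of probability at least $1-2\sqrt\alpha$ on which, for all $t$:*

*(a) $\theta_\star\in\mathcal C_t\subseteq\{\theta:\|\theta-\theta_\star\|_{W_t}\le13\sqrt{\beta_t}\}$;*

*(b) if $\beta_t\le2\ell$, then $\{\theta:\|\theta-\theta_\star\|_{W_t}\le\sqrt\ell/21\}\subseteq\mathcal C_t$.*

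*If all weights are at most $1/2$, the probability is at least $1-2\alpha$.*

*Proof.* Let $\delta_s=\langle x_s,\hat\theta_s-\theta_\star\rangle$ and $\tilde w_s=w_s/(1+u_s)$. The function

$$
L_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}w_s(y_s-\langle x_s,\theta\rangle)^2
$$

equals $\min L_t+\|\theta-\hat\theta_{t+1}\|^2_{W_t}$. Minimizing one step at a time gives $\min L_t=\sum_{s\le t}\tilde w_s(\eta_s-\delta_s)^2$. Therefore

$$
2\log R_t(\theta)=\|\theta-\hat\theta_{t+1}\|_{W_t}^2-\lambda\|\theta\|^2-G_t,\qquad G_t=\sum_{s\le t}\tilde w_su_s(\eta_s-\delta_s)^2 .\tag{6}
$$

Since $\lambda\|\theta_\star\|^2\le\ell$, we also have

$$
0\le L_t(\theta_\star)-\min L_t\le\ell+\sum_{s\le t}\tilde w_s(u_s\eta_s^2+2\eta_s\delta_s-\delta_s^2).
$$

Add four times the right side to $G_t$, and use $u_s(\eta_s-\delta_s)^2\le2u_s\eta_s^2+2\delta_s^2$. This gives

$$
G_t\le4\ell+\sum_{s\le t}\xi_s,\qquad \xi_s=\tilde w_s(6u_s\eta_s^2+8\eta_s\delta_s-2\delta_s^2).
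$$

By Cauchy–Schwarz, $\tilde w_s\le1$ and $\tilde w_su_s\le1/2$,

$$
\mathbb E_se^{\xi_s/32}\le\Big(\mathbb E_se^{3\tilde w_su_s\eta_s^2/8}\cdot\mathbb E_se^{\tilde w_s\eta_s\delta_s/2-\tilde w_s\delta_s^2/8}\Big)^{1/2}\le\big(1-\tfrac34\tilde w_su_s\big)^{-1/4}\le e^{w_su_s/4}.
$$

Hence, with probability at least $1-\alpha$, we have $G_t\le36\ell+8\sum_{s\le t}w_su_s$ for all $t$.

Next, $R_t(\theta_\star)=\exp\sum_{s\le t}w_s(\eta_s\delta_s-\delta_s^2/2)$ is a supermartingale, and so is its square when all weights are at most $1/2$. Thus $\log R_t(\theta_\star)\le\ell/2$ for all $t$, except with probability $\sqrt\alpha$ in the first case and $\alpha$ in the second. We work on the intersection of the two events.

Then $\theta_\star\in\mathcal C_t$. By (6), every $\theta\in\mathcal C_t$ satisfies

$$
\|\theta-\hat\theta_{t+1}\|^2_{W_t}\le2\ell+4\ell+G_t\le42\beta_t .
$$

This proves (a), because $2\sqrt{42}<13$.

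For (b), let $\|z\|_{W_t}\le\sqrt\ell/21$. Then $\|z\|\le B/21$, so $\theta_\star+z\in\Theta$. By (6) and the last display applied to $\theta_\star$,

$$
2\log R_t(\theta_\star+z)-2\log R_t(\theta_\star)\le\|z\|_{W_t}^2+2(\sqrt{84}+1)\sqrt\ell\,\|z\|_{W_t}\le\ell .
$$

So $\log R_t(\theta_\star+z)\le\ell$. ∎

On this event, optimism and part (a) give

$$
r_t\le13\sqrt{\beta_{t-1}v_t}.\tag{7}
$$

The proof uses only $\mathbb E_se^{a\eta_s}\le e^{a^2/2}$ and its consequence $\mathbb E_se^{a\eta_s^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. All our upper bounds therefore extend to conditionally $1$-sub-Gaussian noise.

### A.2 An Elliptical Potential Bound without the Logarithm

**Lemma 2.** *Suppose that the action set is fixed, the event of Lemma 1 holds, and all weights are at most some number $\bar w$. Put $\bar v=d/(\bar wT)$. Let $\tau\le T$ satisfy $\beta_{\tau-1}\le2\ell$, and define*

$$
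I_0=\{s\le\tau:v_s\le\bar v\},\qquad I_j=\{s\le\tau:2^{j-1}\bar v<v_s\le2^j\bar v\}\quad(j\ge1).
$$

*Then $U_j:=\sum_{s\in I_j}u_s\le25d$ for every $j\ge0$.*

*Proof.* Let $t\le s\le\tau$. The action $x_s$ was available in round $t$, so Lemma 1 and (2) give

$$
\langle x_s,\theta_\star\rangle+\frac{\sqrt\ell}{21}\|x_s\|_{W_{t-1}^{-1}}\le\max_{\theta\in\mathcal C_{t-1}}\langle x_t,\theta\rangle\le\langle x_t,\theta_\star\rangle+13\sqrt{2\ell v_t}.
$$

By (7), $\langle x_t-x_s,\theta_\star\rangle\le r_s\le13\sqrt{2\ell v_s}$. It follows that

$$
\|x_s\|^2_{W_{t-1}^{-1}}\le3\cdot10^5\,(v_s+v_t).\tag{8}
$$

Now let $t$ be the first element of a nonempty $I_j$. If $j\ge1$, then $v_t\le2v_s$ for all $s\in I_j$. If $j=0$, then $\sum_{s\in I_0}w_s(v_s+v_t)\le2T\bar w\bar v=2d$. In both cases (8) yields

$$
\sum_{s\in I_j}w_s\|x_s\|^2_{W_{t-1}^{-1}}\le10^6\max\{d,U_j\}.
$$

For $s\ge t-1$, define

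$$
\widetilde W_s=W_{t-1}+\sum_{r\in I_j,\,r\le s}w_rx_rx_r^\top\preceq W_s .
$$

Then $u_s\le w_s\|x_s\|^2_{\widetilde W_{s-1}^{-1}}$ for $s\in I_j$. As in (5),

$$
U_j\le\sum_{s\in I_j}\log_2(1+u_s)\le\log_2\frac{\det\widetilde W_\tau}{\det W_{t-1}}\le d\log_2\big(1+10^6\max\{1,U_j/d\}\big).
$$

The claim follows because $2^z>1+10^6z$ for $z\ge25$. ∎

### A.3 Prediction Errors Enlarge the Sets

The next lemma applies to every LR-UCB policy. Let $H(p,q)=(1-\int\sqrt{pq})^{1/2}$ be the Hellinger metric, and let $\mu_s=\langle x_s,\theta_\star\rangle$. Let $m_s$ be the smallest minimizer of $H(q_s,\mathcal N(m,1))$ over $m\in[-\frac12,\frac12]$. Note that $m_s$ depends only on $q_s$.

**Lemma 3.** *Suppose that $|\mu_s|\le1/2$ for all $s$ and that $\alpha\le1/20$. With probability at least $0.63$, for all $t$,*

$$
\log R_t(\theta_\star)\le\frac{2\ell}3-\frac1{18}\sum_{s\le t}w_s(m_s-\mu_s)^2 .
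$$

*Proof.* Let $H_s=H(q_s,\mathcal N(\mu_s,1))$. Since $w_s\le1$, Jensen's inequality gives

$$
\mathbb E_s\Big(\frac{q_s(y_s)}{p_{\theta_\star}(y_s\mid x_s)}\Big)^{w_s/2}\le(1-H_s^2)^{w_s}\le e^{-w_sH_s^2}.
$$

So $R_t(\theta_\star)^{1/2}\exp(\sum_{s\le t}w_sH_s^2)$ is a supermartingale. It stays below $\alpha^{-1/3}$ with probability at least $1-20^{-1/3}>0.63$. Finally, the triangle inequality and the definition of $m_s$ give

$$
4H_s^2\ge H^2\big(\mathcal N(m_s,1),\mathcal N(\mu_s,1)\big)=1-e^{-(m_s-\mu_s)^2/8}\ge(m_s-\mu_s)^2/9 .\qquad∎
$$

## B Upper Bounds: Proofs

### B.1 Proof of Theorem 2

We first show by induction that $\beta_t\le f/2$, which implies that all weights are at most $1/2$. For $t=0$ this follows from $\log(1+z)\le z$.

Suppose the bound holds up to time $t-1$. Then (5) applies at time $t$. Rule (3) gives $\beta_s\le\beta_{s-1}(1+u_s/f)$, so

$$
\beta_t\le\ell e^{\gamma/f}=\ell\sqrt{1+\gamma/\ell}\le f/2 .
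$$

The last step uses $\log(1+z)\le z/\sqrt{1+z}$.

Lemma 1 now applies with probability at least $1-2\alpha$. By (5), at most $\gamma$ rounds have $u_t=1$, and each costs at most $2B$. In the other rounds $w_t=\beta_{t-1}/f$, so (7) reads $r_t\le13\sqrt{fu_t}$. Cauchy–Schwarz and (5) give $\mathfrak R_T\le13\sqrt{f\gamma T}+2B\gamma$, and $13\sqrt2<19$. ∎

### B.2 Proof of Theorem 3

Rule (4) ensures $w_t\le1/2$ and $u_t\le1$. We work on the event of Lemma 1.

**The radius stays bounded.** Suppose that $\beta_{\tau-1}\le2\ell$. For $j\ge1$, the weights in $I_j$ are at most $\bar w2^{-(j-1)/4}$. Lemma 2 gives

$$
\beta_\tau-\ell\le25d\bar w\Big(1+\sum_{j\ge1}2^{-(j-1)/4}\Big)\le200d\bar w\le\ell .
$$

By induction $\beta_T\le2\ell$. So Lemma 2 holds with $\tau=T$, and (7) gives $\mathfrak R_T\le13\sqrt{2\ell}\sum_t\sqrt{v_t}$.

**Rounds with $u_t<1$.** Those in $I_0$ contribute at most $T\sqrt{\bar v}$ to $\sum_t\sqrt{v_t}$. Those in $I_j$ with $j\ge1$ have $w_t=\bar w(\bar v/v_t)^{1/4}$, so

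$$
\sqrt{v_t}=\frac{u_t}{\bar w\sqrt{\bar v}}\Big(\frac{\bar v}{v_t}\Big)^{1/4}\le\frac{u_t\,2^{-(j-1)/4}}{\bar w\sqrt{\bar v}} .
$$

By Lemma 2 and $d/\bar w=T\bar v$, these rounds together contribute at most

$$
160\,T\sqrt{\bar v}=160\sqrt{dT(200d+2\ell)/\ell}.
$$

**Rounds with $u_t=1$.** Here $w_t=1/v_t$ and $x_t^\top W_t^{-1}x_t=v_t/2$. We use the convexity of $W\mapsto\operatorname{tr}W^{-1/2}$, followed by Jensen's inequality with $\|x_t\|\le1$:

$$
\operatorname{tr}W_{t-1}^{-1/2}-\operatorname{tr}W_t^{-1/2}\ge\frac{w_t}2\,x_t^\top W_t^{-3/2}x_t\ge\frac1{2v_t}\Big(\frac{v_t}2\Big)^{3/2}\ge\frac{\sqrt{v_t}}6 .
$$

The trace never increases and starts at $dB/\sqrt\ell$. These rounds therefore contribute at most $6dB/\sqrt\ell$. Adding the two contributions proves the theorem. ∎

### B.3 Proof of Proposition 1

Here $\lambda\ge1$, so $u_t=v_t\le1$. By (5), $\sum_tv_t\le\ell$, and hence $\beta_T\le2\ell$. The first claim follows from (7) and Cauchy–Schwarz.

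For a fixed action set, apply Lemma 2 with $\bar w=1$ and $\bar v=d/T$:

$$
\sum_t\sqrt{v_t}\le T\sqrt{\bar v}+\sum_{j\ge1}\frac{25d}{\sqrt{2^{j-1}\bar v}}\le90\sqrt{dT}.
$$

Now use (7). ∎

## C Proof of Theorem 1 (Lower Bound for All Weights)

**Proof sketch.** The instance poses about $\Gamma$ small testing problems, one for each coordinate and each binary digit of $\theta_\star$. To stop playing a bad action, the policy must reject a nearby parameter. This requires weight comparable to the current squared radius. Prediction errors then multiply that radius by about $1+1/F$, where $F$ is the information available in one problem. The squared radius starts at $\ell$, and weights in $[0,1]$ can follow it only up to order $\Gamma$. So only about $F\log(\Gamma/\ell)$ rejections are possible.

### C.1 The Instance

Let $c_1>0$ be a small absolute constant, chosen at the end. Set

$$
D=d-1,\quad K=\Big\lfloor\frac{\log_2T}{100}\Big\rfloor,\quad M=KD,\quad n=\Big\lfloor\frac T{3M}\Big\rfloor,
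$$

$$
F=\frac{c_1M}\Lambda,\qquad \Delta=\sqrt{F/n},\qquad a_k=\frac{2^{-k}}{2\sqrt D}.
$$

For large $T_0$ we have $\Gamma/400\le M\le\Gamma$, $n\ge T/(6M)$ and $1\le F\le M$. The bound $F\ge1$ uses $\Lambda\le\log(2+\Gamma)$. Since $D^3\le T^{3/4}$, we also have

$$
(2\Delta/a_{3K})^2\le96K^2D^3\,2^{6K}/T\le96K^2T^{-0.19}\le1 .
$$

Draw $\vartheta_1,\dots,\vartheta_D$ independently and uniformly from $[0,a_0)$, and let $\theta_\star=(\frac12,\vartheta_1,\dots,\vartheta_D)$. Then $\|\theta_\star\|\le1/\sqrt2$. For $1\le k\le3K$ and $1\le i\le D$, define

$$
c_{ki}=a_k\Big\lfloor\frac{\vartheta_i}{a_k}\Big\rfloor,\qquad x^{ki}=\frac\Delta{a_k}\big(e_i-2(c_{ki}+2a_k)e_0\big),\qquad \theta^{ki}=\theta_\star+3a_ke_i .
$$

Since $c_{ki}+2a_k\le3/4$, we have $\|x^{ki}\|\le2\Delta/a_k\le1$. Moreover,

$$
\mu_{ki}:=\langle x^{ki},\theta_\star\rangle\in[-2\Delta,-\Delta),\qquad \langle x^{ki},\theta^{ki}\rangle\ge\Delta .
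$$

As $2\Delta\le1/2$, Lemma 3 applies.

Split the first $3Mn$ rounds into blocks $(k,i)$ of length $n$, in lexicographic order. The action set in block $(k,i)$ is $\{x^{ki}\}$ if $k\le2K$, and $\{0,x^{ki}\}$ if $k>2K$. In any remaining rounds it is $\{0\}$. It suffices to prove the bound for this random instance, because averaging over $\theta_\star$ then yields a deterministic one.

For $k>2K$ we have $\|\theta^{ki}\|\le1$. Call such a block *rejected* if $\theta^{ki}\notin\mathcal C_t$ for some $t$ up to the end of the block. If it is not rejected, then $x^{ki}$ has a positive upper confidence bound throughout the block. The policy then plays it $n$ times and loses at least $n\Delta$. This also holds for the modified sets in the last sentence of the theorem.

### C.2 Weight Cannot Avoid Prediction Error

Consider the rounds of block $(k,i)$ in which $x^{ki}$ is played. Let $\Omega_{ki}$ be their total weight. Let $\bar m_{ki}$ be the weighted average of $m_s$ over these rounds, with $\bar m_{ki}=0$ if $\Omega_{ki}=0$. Put

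$$
Z_{ki}=\min\{1,\ n(\bar m_{ki}-\mu_{ki})^2\},\qquad b_{ki}=\Omega_{ki}Z_{ki}/n\in[0,1].
$$

By Jensen's inequality,

$$
\sum_{s\text{ in block }(k,i)}w_s(m_s-\mu_s)^2\ge b_{ki}.\tag{9}
$$

However the weights are chosen, $\bar m_{ki}$ is an estimator based on limited data. We claim that

$$
\mathbb P(Z_{ki}\le\epsilon)\le3\sqrt\epsilon\qquad\text{for }0<\epsilon<1.\tag{10}
$$

To prove this, give every action in every round its own noise variable. Condition on $c_{ki}$, the coordinates $\vartheta_{i'}$ with $i'\ne i$, the seed, and all noise variables except those of $x^{1i},\dots,x^{ki}$. This fixes all action sets up to block $(k,i)$. The mean $\mu=\mu_{ki}$ remains uniform on an interval $J$ of length $\Delta$.

Let $Y\in\mathbb R^{kn}$ collect the potential rewards of $x^{1i},\dots,x^{ki}$, whether or not they are observed. Then $\bar m_{ki}$ is a function of $Y$. For $j\le k$, the mean $\mu_{ji}$ equals $2^{j-k}\mu$ plus a constant. So $Y$ has a Gaussian density $\varphi_\mu$ with identity covariance and mean $\mu g+h$, where $g,h$ are fixed and $\|g\|^2\le4n/3$. Hence

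$$
\mathbb P(|\bar m_{ki}-\mu|\le r)\le\frac{2r}\Delta\int\sup_{\mu\in J}\varphi_\mu(y)\,dy=\frac{2r}\Delta\Big(1+\frac{\Delta\|g\|}{\sqrt{2\pi}}\Big)\le3r\sqrt n .
$$

The last step uses $n\Delta^2=F\ge1$. Taking $r=\sqrt{\epsilon/n}$ proves (10).

### C.3 Regular Blocks

Fix a block $(k,i)$ and let $\zeta_s=\langle x_s,\theta^{ki}-\theta_\star\rangle$. Then

$$
R_t(\theta^{ki})=R_t(\theta_\star)\exp\sum_{s\le t}w_s(\zeta_s^2/2-\zeta_s\eta_s).
$$

Since $w_s^2\le w_s$, the process $\exp\sum_{s\le t}w_s(-11\zeta_s\eta_s-\frac{121}2\zeta_s^2)$ is a supermartingale. So, except with probability $e^{-11\ell/6}<0.005$,

$$
\log R_t(\theta^{ki})\le\log R_t(\theta_\star)+\frac\ell6+6\sum_{s\le t}w_s\zeta_s^2\qquad\text{for all }t.\tag{11}
$$

Call the block *regular* if (11) holds and $Z_{ji}\ge10^{-6}\,2^{j-k}$ for all $j\le k$. By (10), a block is irregular with probability at most

$$
0.005+0.003\sum_{m\ge0}2^{-m/2}<\frac1{48}.
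$$

By Markov's inequality, with probability at least $7/8$ at most $M/2$ of the $3M$ blocks are irregular. Intersect this event with that of Lemma 3. The intersection has probability above $1/2$, and the rest of the proof is deterministic on it.

### C.4 Counting Rejections

Let $S_{ki}$ be $\ell$ plus the sum of $b_{k'i'}$ over all blocks before $(k,i)$. Suppose that a regular block $(k,i)$ is rejected at time $t$, so that $\log R_t(\theta^{ki})>\ell$. Lemma 3 and (11) give

$$
3\ell+\sum_{s\le t}w_s(m_s-\mu_s)^2<108\sum_{s\le t}w_s\zeta_s^2 .
$$

Here $\zeta_s=3\Delta2^{j-k}$ when $x^{ji}$ is played, and $\zeta_s=0$ for all other actions. Let $j_0\le k$ be the largest index such that block $(j_0,i)$ has begun by time $t$. It exists because the right side is positive.

By (9), the left side is at least $S_{j_0i}$. Regularity gives $\Omega_{ji}\le10^6\,n\,2^{k-j}b_{ji}$. Thus

$$
S_{j_0i}\le972\,\Delta^2\sum_{j\le j_0}4^{j-k}\Omega_{ji}\le10^9F\sum_{j\le j_0}2^{j-k}b_{ji}.
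$$

Since $S_{ji}\le S_{j_0i}$ for $j\le j_0$, we obtain

$$
1\le10^9F\sum_{j\le k}2^{j-k}\frac{b_{ji}}{S_{ji}} .\tag{12}
$$

Let $N$ be the number of regular rejected blocks. All of them have $k>2K$, so summing (12) gives

$$
N\le10^9F\Big(2^{-K}\sum_{j\le K}\sum_i\frac{b_{ji}}{S_{ji}}+2\sum_{j>K}\sum_i\frac{b_{ji}}{S_{ji}}\Big).
$$

Each ratio $b/S$ lies in $[0,1]$ and is therefore at most $\log_2((S+b)/S)$. These logarithms telescope in block order.

The first double sum is at most $\log_2(1+M)$, which is at most $2^K$ for large $T_0$. The second is at most $\log_2(1+2M/S_{K+1,1})$. At least $M/2$ of the first $M$ blocks are regular. Play in these blocks is forced, so each has $\Omega_{ji}\ge w_0n$. Hence

$$
S_{K+1,1}\ge\ell+10^{-6}w_0M/2 .
$$

Since $M\le\Gamma$, it follows that $N\le C_1F\Lambda=C_1c_1M$ for an absolute constant $C_1$. Choose $c_1$ so small that $N\le M/4$.

At least $M/2$ of the last $M$ blocks are regular, so at least $M/4$ of them are not rejected. Therefore

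$$
\mathfrak R_T\ge\frac{Mn\Delta}4=\frac M4\sqrt{nF}\ge\frac M4\sqrt{\frac{c_1T}{6\Lambda}}\ge c\,\Gamma\sqrt{\frac T\Lambda}.\qquad∎
$$

## D Proof of Theorem 4 (Weights Are Necessary)

**Proof sketch.** A policy with small regret learns order $\Gamma$ nats about $\theta_\star$, and its predictor must pay for them. The confidence set is then wide in some direction tangent to the sphere. Optimism in such a wide set is incompatible with small regret.

Draw $\theta_\star$ uniformly from $\mathbb S$. The action $\phi/3$ has regret $\|\phi-\theta_\star\|^2/6$, and $\pm e_0$ have regret $1/3$. In both cases $\|3x_s-\theta_\star\|^2\le30r_s$. Let

$$
\rho=\varepsilon\sqrt{d\Gamma/T},
$$

where $\varepsilon\le1$ will depend only on $w_0$. Note that $\rho\le T^{-1/4}\sqrt{\log T}$. We show that $\mathfrak R_T>\rho T$ with probability at least $1/2$. Averaging over $\theta_\star$ then proves the theorem.

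### D.1 Learning Forces Prediction Errors

Let $\tau=\lceil T/2\rceil$, $\bar\phi=\frac3\tau\sum_{s\le\tau}x_s$ and $\delta_s=m_s-\mu_s$. Consider the event

$$
A=\Big\{\|\bar\phi-\theta_\star\|\le T^{-1/10}\ \text{ and }\ \sum_{s\le\tau}\delta_s^2\le\Gamma/60\Big\}.
$$

Let $\mathbb Q$ be the law under which $\theta_\star$ is still uniform but $y_s\sim\mathcal N(m_s,1)$ for $s\le\tau$. Under $\mathbb Q$, the vector $\bar\phi$ is independent of $\theta_\star$. A ball of radius $r$ contains at most a fraction $r^{d-2}$ of $\mathbb S$, by monotonicity of surface area for convex bodies. Thus

$$
\mathbb Q(A)\le T^{-(d-2)/10}\le e^{-\Gamma/30}.
$$

The density of $\mathbb Q$ with respect to $\mathbb P$ is $L=\exp\sum_{s\le\tau}(\delta_s\eta_s-\delta_s^2/2)$. The variable $L^{-1}\exp(-\sum_{s\le\tau}\delta_s^2)$ has mean one under $\mathbb P$. By Cauchy–Schwarz,

$$
\mathbb P(A)^2\le\mathbb E[1_AL]\,\mathbb E[1_AL^{-1}]\le e^{-\Gamma/30}e^{\Gamma/60}.
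$$

So $\mathbb P(A)\le0.05$ for large $T_0$.

Let $V_t=\sum_{s\le t}w_sx_sx_s^\top$ and $E_t=\sum_{s\le t}w_s\eta_sx_s$. Apply Theorem 1 of Abbasi-Yadkori et al. (2011) to the predictable covariates $\sqrt{w_s}\,x_s$ and the conditionally $1$-sub-Gaussian noise $\sqrt{w_s}\,\eta_s$. It states that, with probability at least $0.95$,

$$
\|E_t\|^2_{(V_t+I)^{-1}}\le\log\det(V_t+I)+2\log20\qquad\text{for all }t.\tag{13}
$$

For $t\le T$ the right side is at most $2\Gamma$.

With probability above $1/2$, the event $A$ fails while (13) and the conclusion of Lemma 3 hold. We work on this event and assume, for a contradiction, that $\mathfrak R_T\le\rho T$.

Then $\|\bar\phi-\theta_\star\|^2\le60\rho\le T^{-1/5}$ for large $T_0$. Since $A$ fails, $\sum_{s\le\tau}\delta_s^2>\Gamma/60$. Choose $t\in\{\tau,\dots,T-1\}$ with $r_{t+1}\le3\rho$. Lemma 3 gives

$$
\beta:=\ell-\log R_t(\theta_\star)\ge w_0\Gamma/1080 .\tag{14}
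$$

### D.2 A Wide Set Forces Regret

A point $\theta_\star+z\in\Theta$ lies in $\mathcal C_t$ exactly when $\frac12\|z\|^2_{V_t}-\langle z,E_t\rangle\le\beta$. This has two consequences.

(i) If $\|z\|\le1$ and $\|z\|_{V_t}^2\le2\beta$, then at least one of $\theta_\star\pm z$ lies in $\mathcal C_t$.

(ii) If $\theta_\star+z\in\mathcal C_t$, then $\|z\|^2_{V_t}\le C_2\beta$, where $C_2$ depends only on $w_0$.

For (ii), note that (13) and $\|z\|\le3$ give $\langle z,E_t\rangle\le\frac14(\|z\|_{V_t}^2+9)+2\Gamma$, and then use (14).

Since $r_{t+1}\le3\rho<1/3$, we have $x_{t+1}=\phi/3$ for some $\phi\in\mathbb S$. Its upper confidence bound is at most $2/3$. So neither of $\theta_\star\pm e_0$ lies in $\mathcal C_t$, since otherwise one of $\pm e_0$ would have been preferred. By (i),

$$
2\beta<\|e_0\|^2_{V_t}\le3\rho T .\tag{15}
$$

The orthogonal complement of $\{e_0,\theta_\star\}$ has dimension $d-2\ge d/3$. Round $s$ contributes at most $\frac23r_s$ to the trace of $V_t$ on this subspace. Hence it contains a unit vector $\nu$ with $\|\nu\|_{V_t}^2\le2\rho T/d$. Put

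$$
a^2=\min\Big\{1,\frac{\beta d}{\rho T}\Big\}.
$$

By (i), one of $\theta_\star\pm a\nu$ lies in $\mathcal C_t$. This point belongs to $e_0^\perp$ and has norm $\sqrt{1+a^2}\ge1+a^2/3$.

Let $\tilde\theta\in\mathcal C_t$ be an optimistic parameter for round $t+1$. The pair $(\phi/3,\tilde\theta)$ maximizes $\langle x,\theta\rangle$ over $\mathcal X\times\mathcal C_t$. So the projection of $\tilde\theta$ on $e_0^\perp$ equals $h\phi$ for some $h\in[1+a^2/3,\,2]$.

At least $T/4$ rounds $s\le t$ have $r_s\le4\rho$. In each of them $x_s=\phi_s/3$, where

$$
\|\phi_s-\phi\|^2\le2(24\rho+18\rho)=84\rho .
$$

For these rounds,

$$
\langle\phi_s,\tilde\theta-\theta_\star\rangle\ge h(1-42\rho)-1\ge a^2/3-84\rho .
$$

By (14), $\beta d/(\rho T)\ge w_0\rho/(1080\varepsilon^2)$. For small $\varepsilon$ and large $T_0$ we therefore have $a^2\ge504\rho$, and the last display is at least $a^2/6$. Now (ii) gives

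$$
w_0\,\frac T4\Big(\frac{a^2}{18}\Big)^2\le\|\tilde\theta-\theta_\star\|_{V_t}^2\le C_2\beta .
$$

That is, $Ta^4\le C_3\beta$, where $C_3$ depends only on $w_0$.

If $a=1$, then (15) gives $1\le\frac32C_3\rho$, which is false for large $T_0$. If $a<1$, then

$$
\beta d^2\le C_3\rho^2T=C_3\varepsilon^2d\,\Gamma,
$$

which contradicts (14) for small $\varepsilon$. Hence $\mathfrak R_T>\rho T=\varepsilon d\sqrt{T\log T}$ on an event of probability above $1/2$. ∎
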